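# Nonlinear rescaling with infinitely many constraints: which scaling functions converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonlinear rescaling method with a fixed parameter for convex programs in a Hilbert space whose constraints are indexed by a compact set, so that the multipliers are measures. We assume Slater's condition, a supercoercive objective, and a smooth scaling function $\psi$ that is finite on the whole line. We determine exactly which $\psi$ make the dual values converge to the optimal value. For the class of all convex objectives, the condition is that $\psi'(y)\ge\exp(\psi''(0)y)$ for every $y$. For objectives that are uniformly convex on bounded sets, it is that this inequality holds near $y=0$; here necessity is shown by a nonsmooth program in $\ell^2$. For strongly convex objectives no condition is needed. In the last two cases the whole primal sequence converges in norm. In the strongly convex case, every scaling function satisfies the error bound of the exponential multiplier method, up to a constant that does not involve the number of constraints. All convergence results allow inexact minimization under a relative error test.

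*Keywords:* Convex optimization; Semi-infinite programming; Nonlinear rescaling; Augmented Lagrangians; Proximal methods

## 1. Introduction

The nonlinear rescaling (NR) method replaces each constraint $g\ge0$ of a convex program by $\mu^{-1}\psi(\mu g)\ge0$, minimizes the resulting Lagrangian, and multiplies the dual variables by $\psi'(\mu g)$. Polyak and Teboulle [14] showed that this is a proximal method for the dual problem, with a $\varphi$-divergence as the distance. They proved dual convergence and ergodic primal convergence when $\psi'$ is logarithmically convex. They also pointed out that this hypothesis excludes the quadratic-logarithmic function favored in computations. It enters their proof through the inequality
$$\psi'(y)\ge e^{\psi''(0)y}.\tag{1.1}$$

A $\varphi$-divergence, unlike the quadratic distance, is defined between measures without a reference measure. The equivalence in [14] therefore makes NR a natural method for problems with infinitely many constraints, such as semi-infinite programs and control problems with state constraints. Their optimal multipliers are typically singular measures. The analysis in [14], however, relies on a theorem of [9] by which the dual sequence always has a limit. We shall see that this is false for measures.

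Our first contribution is to identify the scaling functions for which NR solves all problems of a given class. Under the assumptions of Section 2, the answer is as follows.

| Class of objectives | Necessary and sufficient condition |
|---|---|
| convex | (1.1) for all $y$ |
| uniformly convex on bounded sets | (1.1) for $y$ near $0$ |
| strongly convex | none |

The first line is the elementary case. Its sufficiency follows from the known entropy argument (Section 3). The sufficiency parts of the other two lines are proved in Section 4, and necessity is proved in Section 6. The example for the second line has infinitely many variables.

Our second contribution is a global rate for every scaling function on strongly convex problems (Section 5). The dual gap and the squared primal error are $O(\log s/s)$ if the constraints are Hölder continuous in the index and the initial measure gives polynomial mass to small balls. For $m$ constraints with equal initial weights $1/m$, they are $O((1+\log m)/s)$. Without (1.1), the relative entropy to a dual solution can increase. The main step is to bound the accumulated increase by a small multiple of the entropy itself, using induction on the length of a time interval. Examples are given in Section 7 and open questions in Section 8.

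We end this section with the closest earlier work. For finitely many constraints, global convergence under (1.1) or stronger conditions is studied in [9,14,15,16], and we use the entropy inequality underlying that work. For functions violating (1.1), linear rates are known under second order conditions [13]. Global results are known when the penalty parameters are tied to the multipliers [2,3], which changes the distance. The recent analyses [6,11] concern Bregman distances. With infinitely many constraints, the methods of [1,10] increase the penalty parameter, and the primal-dual method of [17] uses the relative entropy. The closest result to our rate is due to Chizat [7], who obtained $O(\log s/s)$ for entropic Bregman gradient methods on measures. We take from him the comparison with approximate solutions of finite entropy. The argument that a multiplicative dynamics with full support has an optimal limit, *provided that it converges*, is also known; see [8] for a related setting. Our task is to prove convergence when there is no Bregman structure.

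## 2. The nonlinear rescaling method

Let $H$ be a real Hilbert space and $T$ a compact metric space. Consider
$$(P)\qquad f^*=\min\{f(x):\ g(x,t)\ge0,\ t\in T\}.$$
We assume throughout:

- **(P1)** $f:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
- **(P2)** $g$ is concave in $x$, continuous in $t$, and bounded on $X\times T$ for each ball $X$.
- **(P3)** There are $\hat x\in\operatorname{dom}f$ and $\gamma>0$ with $g(\hat x,\cdot)\ge\gamma$.

The growth condition in (P1) holds whenever $\operatorname{dom}f$ is bounded. By (P2), $g$ is Lipschitz in $x$ on bounded sets and is at most a constant times $1+\|x\|$, uniformly in $t$. Problem (P) has a solution $x^*$.

For a ball $X$ put
$$m_X(\rho)=\inf\{f(x)+f(x')-2f(\tfrac{x+x'}2):\ x,x'\in X\cap\operatorname{dom}f,\ \|x-x'\|\ge\rho\}.$$
We call $f$ *uniformly convex* if $m_X(\rho)>0$ for all $X$ and all $\rho>0$. Finite strictly convex functions on $\mathbb R^n$ have this property. If $f$ is strongly convex with modulus $\sigma$, then $m_X(\rho)\ge\sigma\rho^2/4$.

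Multipliers are finite nonnegative Borel measures $u$ on $T$, with mass $|u|$. The Lagrangian and the dual function are
$$L(x,u)=f(x)-\int g(x,\cdot)\,du,\qquad h(u)=\min_xL(x,u)\le f^*.$$

A *scaling function* is a function $\psi\in C^2(\mathbb R)$ such that:

- **(A1)** $\psi(0)=0$ and $\psi'(0)=1$.
- **(A2)** $\psi'>0$ and $\psi''<0$.
- **(A3)** $\psi''$ is Lipschitz near $0$.

We write **(E)** if (1.1) holds for all $y$, and **(E$_0$)** if it holds in a neighborhood of $0$.

Fix $\mu>0$ and a measure $u^0$ with support $T$. The NR algorithm is
$$x^s\in\operatorname*{argmin}_xF(x,u^{s-1}),\qquad F(x,u)=f(x)-\mu^{-1}\int\psi(\mu g(x,\cdot))\,du,\tag{2.1}$$
$$u^s=\psi'(\mu g^s)\,u^{s-1},\qquad g^s=g(x^s,\cdot).\tag{2.2}$$
The minimum exists because $F(\cdot,u)$ is convex, lower semicontinuous and at least $L(\cdot,u)$.

In the *inexact* algorithm we fix $\theta\in[0,1)$ and replace (2.1) by
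$$\varepsilon_s:=L(x^s,u^s)-h(u^s)\le\theta\delta_s,\qquad\delta_s:=\int g^s\,(du^{s-1}-du^s)\ge0.\tag{2.3}$$
For differentiable data and strongly convex $f$, we have $\nabla_xF(x^s,u^{s-1})=\nabla_xL(x^s,u^s)$. Then (2.3) follows from the computable test $\|\nabla_xF(x^s,u^{s-1})\|^2\le2\sigma\theta\delta_s$.

## 3. Nonlinear rescaling and proximal-like maps on measures

We first carry the equivalence of [14] over to measures. Let $\varphi(\tau)=\sup_y\{\psi(y)-\tau y\}$, and for $u\ll v$ let $d_\varphi(u,v)=\int\varphi(du/dv)\,dv$.

**Proposition 3.1.** *Let (2.2) hold. Then (2.1) holds if and only if $x^s$ minimizes $L(\cdot,u^s)$. In that case $u^s$ maximizes $h(u)-\mu^{-1}d_\varphi(u,u^{s-1})$ over $u\ll u^{s-1}$.*

**Proof.** Concavity of $\psi$ gives
$$F(x,u^{s-1})-F(x^s,u^{s-1})\ge L(x,u^s)-L(x^s,u^s),$$
which proves one implication. Conversely, assume (2.1) and let $x\in\operatorname{dom}f$. For $\lambda\in[0,1]$, the expression
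$$(1-\lambda)f(x^s)+\lambda f(x)-\mu^{-1}\int\psi\big(\mu(1-\lambda)g^s+\mu\lambda g(x,\cdot)\big)du^{s-1}$$
is at least $F((1-\lambda)x^s+\lambda x,u^{s-1})$, so it is smallest at $\lambda=0$. Its derivative there is $L(x,u^s)-L(x^s,u^s)$, which is therefore nonnegative.

Finally, by the definition of $\varphi$,
$$h(u)-\mu^{-1}d_\varphi(u,u^{s-1})\le L(x^s,u)-\mu^{-1}d_\varphi(u,u^{s-1})\le F(x^s,u^{s-1}),$$
with equality at $u=u^s$. □

Exact steps thus satisfy (2.3). In Sections 3–5 we consider any sequence satisfying (2.2)–(2.3).

Let $\kappa=-\psi''(0)$. Replacing $\psi,g,u$ by $\kappa\psi(\cdot/\kappa)$, $\kappa\mu g$, $u/(\kappa\mu)$, we assume in all proofs that $\mu=1$ and $\psi''(0)=-1$. Put
$$r(y)=\log\psi'(y),\qquad q(y)=y+r(y).$$
Then (1.1) says that $q(y)\ge0$. On bounded intervals $r$ is Lipschitz, $|r(y)|$ is comparable to $|y|$, and $q(y)=O(y^2)$. We write $y^\pm=\max\{\pm y,0\}$ and
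$$r^s=r(g^s),\quad h_s=h(u^s),\quad\Delta_s=f^*-h_s,\quad\omega_s=h_s-h_{s-1},\quad\omega(k,l)=\sum_{s=k}^l\omega_s.$$

**Proposition 3.2.** *We have $\omega_s\ge(1-\theta)\delta_s$. Every $v$ with $h(v)\ge h_0$ satisfies $|v|\le M:=(f(\hat x)-h_0)/\gamma$. The sequence $\{x^s\}$ is bounded.*

**Proof.** The first claim follows from
$$h_{s-1}\le L(x^s,u^{s-1})=h_s+\varepsilon_s-\delta_s\le h_s-(1-\theta)\delta_s.\tag{3.1}$$
The second follows from $h(v)\le f(\hat x)-\gamma|v|$. Thus $\varepsilon_s$ and $|u^s|$ are bounded. So $f(x^s)=h_s+\varepsilon_s+\int g^sdu^s$ is at most a constant times $1+\|x^s\|$, and (P1) gives the last claim. □

Fix a ball $X$ containing $x^*$ and all $x^s$. Let $|g|\le G$ on $X\times T$, and let $\Lambda>0$ be a Lipschitz constant in $x$ there.

In the estimates for the iterates, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\psi$, $\theta$, upper bounds for $M,G,\Lambda,\operatorname{diam}X,\Delta_0$, and on $\sigma$ when $f$ is strongly convex.

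Since $\delta_s=\int g^s(e^{-r^s}-1)\,du^s$, Proposition 3.2 gives
$$\varepsilon_s+\int(g^s)^2du^s\le C\omega_s.\tag{3.2}$$
Evaluating $L$ at a midpoint shows that, for $x,x'\in X\cap\operatorname{dom}f$,
$$m_X(\|x-x'\|)\le L(x,u)+L(x',u)-2h(u).\tag{3.3}$$
Taking $u=u^{s-1}$ and using (3.1)–(3.2), we obtain
$$m_X(\|x^s-x^*\|)\le2\Delta_{s-1},\qquad m_X(\|x^s-x^{s-1}\|)\le C(\omega_{s-1}+\omega_s),\tag{3.4}$$
the second inequality for $s\ge2$.

For $v\ll u$, the relative entropy is $K(v,u)=\int\log(dv/du)\,dv-|v|+|u|\ge0$. Otherwise it is $+\infty$.

**Lemma 3.3.** *If $K(v,u^0)<\infty$, then*
$$K(v,u^s)-K(v,u^{s-1})\le h_s-L(x^s,v)+C\omega_s-\int q(g^s)\,dv.\tag{3.5}$$

**Proof.** The left side equals $\int(g^s-q(g^s))\,dv+\int(1-e^{-r^s})\,du^s$. Now use $1-e^{-r^s}\le-g^s+C(g^s)^2$, the identity $\int g^s(dv-du^s)=h_s+\varepsilon_s-L(x^s,v)$, and (3.2). □

Optimal multipliers may have infinite entropy, so we express rates through
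$$\Gamma(s)=\inf_v\Big\{f^*-h(v)+\frac{1+K(v,u^0)}s\Big\}.$$
Our normalization changes $\Gamma$ by at most a constant factor.

**Proposition 3.4.** *We have $\Gamma(s)\to0$. Suppose in addition that $g$ is Hölder continuous in $t$, uniformly for bounded $x$, and that every ball of radius $\rho\le1$ in $T$ has $u^0$-measure at least $c_0\rho^d$, with $c_0,d>0$. Then $\Gamma(s)=O(\log s/s)$.*

**Proof.** Let $w_s$ minimize $f(x)+s^{-1}\int e^{-sg(x,\cdot)}du^0$, and put $v_s=e^{-sg(w_s,\cdot)}u^0$. By Proposition 3.1 for the exponential scaling function, $w_s$ minimizes $L(\cdot,v_s)$. Hence $h(v_s)-K(v_s,u^0)/s=f(w_s)+(|v_s|-|u^0|)/s$, and
$$\Gamma(s)\le f^*-f(w_s)+(1+|u^0|)/s.$$

Comparison with $x^*$ gives $f(w_s)+|v_s|/s\le f^*+|u^0|/s$. So $\{w_s\}$ is bounded and $|v_s|=O(s)$. It follows that $\int(g(w_s,\cdot)^-)^2du^0=O(1/s)$. This integral is convex and continuous in $w_s$, and $u^0$ has full support. Thus every weak limit point of $\{w_s\}$ is feasible, and $\liminf f(w_s)\ge f^*$. This proves the first claim.

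For the second, let $\alpha$ be the Hölder exponent and $\nu_s=\max_tg(w_s,t)^-$. If $\nu_s>0$, integrating over the ball of radius $s^{-1/\alpha}$ about a maximizer gives $s^{-d/\alpha}e^{s\nu_s}=O(|v_s|)$. Hence $\nu_s=O(\log s/s)$. The point $(\gamma w_s+\nu_s\hat x)/(\gamma+\nu_s)$ is feasible, so $f^*-f(w_s)\le O(\nu_s)$. □

**Theorem 3.5.** *If (E) holds, then $f^*-h(u^s)\le C\,\Gamma(s)\to0$, and every weak limit point of $\bar x^s=s^{-1}\sum_{j=1}^sx^j$ solves (P).*

**Proof.** Summing (3.5) with $q\ge0$ gives
$$h(v)\le L(\bar x^s,v)\le h_s+(K(v,u^0)+C)/s,$$
which proves the estimate. A weak limit point $\bar x$ satisfies $L(\bar x,v)\le f^*$ for every $v$ of finite entropy. Taking $v=0$ gives $f(\bar x)\le f^*$. Taking large multiples of the restriction of $u^0$ to the open set $\{g(\bar x,\cdot)<0\}$ shows that this set is empty. □

## 4. Convergence analysis

We now drop (E). The proof has three steps:

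1. While the primal iterates stay in a small set and the dual value gains little, most iterates are close to the first one.
2. Consequently, successive passages through small balls take geometrically decreasing times, so the primal sequence is Cauchy.
3. Its limit is optimal.

For $1\le k\le l$, call $[k,l]$ *$\rho$-local* if $\operatorname{diam}\{x^k,\dots,x^l\}\le\rho$.

**Lemma 4.1.** *Let $a>0$, let $[k,l]$ be $(a/\Lambda)$-local, and put $T_a=\{|g^k|\le a\}$. Then $|g^s|\le2a$ on $T_a$ for $k\le s\le l$. For $k\le j\le l$,*
$$K(u^k,u^j)+\sum_{s=k+1}^jm_X(\|x^s-x^k\|)\le C(l-k)\,\omega(k,l)+\sum_{s=k+1}^l\int_{T_a}q(g^s)^-du^k.\tag{4.1}$$
*The constant does not depend on $a$.*

**Proof.** The first claim holds because $|g^s-g^k|\le a$. For the same reason $|g^s|\le2|g^k|$ outside $T_a$. By (3.2), the integral of $q(g^s)^-$ against $u^k$ over $T\setminus T_a$ is therefore at most $C\omega_k$. By (3.3),
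$$h_s-L(x^s,u^k)\le h_s-h_k+\varepsilon_k-m_X(\|x^s-x^k\|).$$
Sum (3.5) with $v=u^k$ from $s=k+1$ to $j$. □

The first step is expressed by the following property, in which $\rho,A>0$:
$$\#\{s\in[k,l]:\|x^s-x^k\|\ge\rho/10\}\le A(l-k)\,\omega(k,l)\quad\text{for every $\rho$-local }[k,l].\tag{4.2}$$

**Lemma 4.2.** *Let $f$ be uniformly convex and let (4.2) hold. There is $\bar\omega>0$, depending only on $A$, $m_X(\rho/5)$ and the constant in (3.4), with the following property. Suppose that $\omega(k,l)\le\bar\omega$ and that $j\le l$ is the first index after $k$ with $\|x^j-x^k\|\ge\rho/5$. Then*
$$l-j+1\le4A\,\omega(k,l)\,(j-k).\tag{4.3}$$

**Proof.** Write $\omega=\omega(k,l)$. Choose $\bar\omega\le1/(4A)$ so small that, by (3.4), all steps between $x^k$ and $x^l$ are shorter than $\rho/5$.

Put $k_0=k$, and let $k_{i+1}$ be the first index after $k_i$ at which the distance from $x^{k_i}$ is at least $\rho/5$. These indices divide $[k,l]$ into blocks, the $i$th starting at $k_i$ and having $n_i$ elements.

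The first points of two consecutive blocks are between $\rho/5$ and $2\rho/5$ apart. Hence the union of the two blocks is $\rho$-local. Each point of the second block is at distance at least $\rho/10$ from $x^{k_i}$ or from $x^{k_{i+1}}$. Applying (4.2) to the union and to the second block gives
$$n_{i+1}\le A\omega(n_i+n_{i+1})+A\omega n_{i+1}.$$
Thus $n_{i+1}\le2A\omega n_i\le n_i/2$. So $\sum_{i\ge1}n_i\le4A\omega n_0$, which is (4.3). □

Under (E$_0$), the last sum in (4.1) vanishes for small $a$, and (4.2) follows. For a general scaling function this sum must be estimated. Put
$$V(k,l)=\sum_{s=k}^l\|x^s-x^k\|^2.$$

We shall use the following *partition* twice. Given an integer $N\ge1$, the indices $k+1,\dots,l$ split into at most $2N+1$ blocks $[k',l']$, each of which is a singleton or satisfies $\omega(k',l')\le(h_l-h_k)/N$. To obtain it, make a singleton of each $s$ for which $(h_{s-1},h_s]$ contains one of the numbers $h_k+i(h_l-h_k)/N$, $1\le i\le N$.

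For $v$ of finite entropy we also put, $v$-almost everywhere,
$$\ell^j=-\log(dv/du^j),\qquad E^j=e^{\ell^j}-1-\ell^j.$$
Then
$$\ell^j-\ell^{j-1}=r^j,\qquad\int E^jdv\le K(v,u^j),\qquad|\ell^j|\le E^j+\sqrt{2E^j}.\tag{4.4}$$
The last inequality follows from $2E\ge\ell^2$ for $\ell\ge0$ and $2E\ge(1-e^\ell)^2$ for $\ell\le0$.

**Lemma 4.3.** *Let $0\le k<l$, and suppose that $V(k',l')\le A(l'-k')\,\omega(k',l')$ whenever $k<k'\le l'\le l$. Let $v$ have finite entropy and mass at most $M$. Let $|g^s|\le2a$ on a Borel set $T'$ for $k<s\le l$. Then, for every integer $N\ge1$,*
$$\sum_{s=k+1}^l\int_{T'}(g^s)^2dv\le C\Big\{Na\max_{k\le j\le l}K(v,u^j)+\frac Na\max_{k<s\le l}\int(g^s)^2dv+\frac AN(l-k)(h_l-h_k)\Big\},$$
*with $C$ independent of $A$, $a$ and $N$.*

**Proof.** Let $[k',l']$ be a block of the partition, and let $\bar r$ be the average of the functions $r^s$ over it. The average minimizes the sum of squared deviations, and $|r^s-r^{k'}|\le C\|x^s-x^{k'}\|$. Hence
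$$\sum_{s=k'}^{l'}(r^s)^2=\bar r\,(\ell^{l'}-\ell^{k'-1})+\sum_{s=k'}^{l'}(r^s-\bar r)^2\le|\bar r|\big(|\ell^{l'}|+|\ell^{k'-1}|\big)+CV(k',l').$$
On $T'$ we have $|\bar r|\le Ca$, so (4.4) gives
$$|\bar r|\,|\ell^j|\le CaE^j+\bar r^2/a.$$
By Jensen's inequality, $\int\bar r^2dv\le C\max_s\int(g^s)^2dv$. Also $V(k',l')\le A(l'-k')(h_l-h_k)/N$, trivially so for singletons. Integrate over $T'$, add over the blocks, and use $|g^s|\le C|r^s|$. □

**Proposition 4.4.** *If $f$ is strongly convex, then for every scaling function*
$$V(k,l)\le C(l-k)\,\omega(k,l)\qquad(1\le k\le l).\tag{4.5}$$

**Proof.** We first find $a$ and $A$ such that $V(k,l)\le A(l-k)\omega(k,l)$ on all $(a/\Lambda)$-local intervals. We use induction on $n=l-k$, the case $n=0$ being trivial. Write $\omega=\omega(k,l)$ and $\bar K=\max_{k\le j\le l}K(u^k,u^j)<\infty$.

By (3.4) and the Cauchy–Schwarz inequality, $\|x^s-x^k\|^2\le Cn\omega$ for $k<s\le l$. With (3.2), this gives $\int(g^s)^2du^k\le Cn\omega$. The induction hypothesis allows us to apply Lemma 4.3 with $v=u^k$ and $T'=T_a$. Insert the result in (4.1), using $q(y)^-\le Cy^2$. We obtain
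$$\bar K+V(k,l)\le C_1\Big\{Na\bar K+\Big(1+\frac Na+\frac AN\Big)n\omega\Big\},$$
where $C_1$ is independent of $a,A,N,k,l$. Choose once and for all
$$N\ge2C_1,\qquad a=\frac1{C_1N},\qquad A=2C_1\Big(1+\frac Na\Big).$$
The terms in $\bar K$ cancel, leaving $V(k,l)\le An\omega$. This completes the induction.

It follows that (4.2) holds with $\rho=a/\Lambda$ and with $100A/\rho^2$ in place of $A$. Let $\bar\omega$ be given by Lemma 4.2, and take any interval $[k,l]$. If $\omega(k,l)>\bar\omega$, then (4.5) follows from $V(k,l)\le(l-k)(\operatorname{diam}X)^2$. Otherwise, either $[k,l]$ is $\rho$-local, or the index $j$ of Lemma 4.2 exists and $[k,j-1]$ is $\rho$-local. In the latter case
$$V(k,l)\le V(k,j-1)+(l-j+1)(\operatorname{diam}X)^2,$$
and (4.3) gives (4.5). □

We can now prove the main result of this section.

**Theorem 4.5.** *Assume (P1)–(P3) and (A1)–(A3), and let $\{x^s,u^s\}$ satisfy (2.2)–(2.3). Suppose that either*

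1. *$f$ is uniformly convex and (E$_0$) holds, or*
2. *$f$ is strongly convex.*

*Then $x^s\to x^*$ in norm and $\lim f(x^s)=\lim h(u^s)=f^*$.*

**Proof.** The sequence $h_s$ increases to a limit $h_\infty\le f^*$, so $\sup_l\omega(k,l)\to0$ as $k\to\infty$.

For every small $\rho$, property (4.2) holds with some $A$. In the first case this follows from (4.1) with $a=\Lambda\rho$, and in the second from (4.5). For large $k$, Lemma 4.2 then applies to all $l$. The right side of (4.3) stays bounded as $l\to\infty$, so the index $j$ cannot exist. Thus $\|x^s-x^k\|<\rho/5$ for all $s\ge k$. Since $\rho$ is arbitrarily small, $x^s$ converges to some $\bar x$.

If $\bar x$ were infeasible, the functions $g^s$ would eventually be bounded above by a negative constant on a nonempty open set. By (2.2), the mass of $u^s$ on that set would tend to infinity, contrary to Proposition 3.2. So $\bar x$ is feasible.

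By (3.2), $f(x^s)=h_s+\varepsilon_s+\int g^sdu^s\to h_\infty$. Therefore $f^*\le f(\bar x)\le h_\infty\le f^*$, and $\bar x$ is the unique solution. □

## 5. Rate of convergence

For strongly convex objectives, the bound of Theorem 3.5 holds without (E).

**Theorem 5.1.** *Assume (P1)–(P3) and (A1)–(A3), let $f$ be strongly convex, and let $\{x^s,u^s\}$ satisfy (2.2)–(2.3). Then*
$$f^*-h(u^s)+\|x^{s+1}-x^*\|^2\le C\,\Gamma(s)\qquad(s\ge1).$$
*The constant depends only on $\psi,\mu,\theta,\sigma$ and upper bounds for $M,G,\Lambda,\operatorname{diam}X,\Delta_0$.*

**Proof.** Take $v$ of finite entropy, and put $\beta=f^*-h(v)$ and $B_s=1+K(v,u^s)$. By (3.4), it suffices to find $C_0\ge2$ and $C$ such that
$$\Delta_S>C_0\beta\quad\Longrightarrow\quad S\Delta_S\le CB_0.\tag{5.1}$$
Assume the left side. Then $h(v)\ge h_0$, so $|v|\le M$. The function $g^*=g(x^*,\cdot)$ is nonnegative, and $\int g^*dv\le\beta$ because $h(v)\le L(x^*,v)$. For $1\le s\le S$, (3.4) and (3.5) give
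$$\int(g^s)^2dv\le C\Delta_{s-1},\qquad B_s-B_{s-1}\le\beta-\Delta_s+C\omega_s+C\int(g^s)^2dv\le C\Delta_{s-1}.\tag{5.2}$$

*Small gaps.* Let $\Delta\le1$, and suppose that $\Delta/2<\Delta_s\le\Delta$ for $k\le s\le l$, where $l\le S$. For $k<s\le l$ we have
$$|g^s-g^*|\le a:=\Lambda\sqrt{8\Delta/\sigma}.$$
Outside $T'=\{g^*\le a\}$, the integral of $(g^s)^2$ against $v$ is at most $4G\beta$. On $T'$ we apply Lemma 4.3, whose hypothesis holds by (4.5). Summing (5.2), we obtain for $k\le j\le l$
$$B_j-B_k\le(j-k)\Big(C\beta+\frac{C\Delta}N-\frac\Delta2\Big)+CN\sqrt\Delta\max_{k\le i\le l}B_i.$$

Fix $N$ and $C_0$ so large that the term in large parentheses is at most $-\Delta/4$. Then fix $\Delta_*\le1$ with $CN\sqrt{\Delta_*}\le1/2$. For $\Delta\le\Delta_*$ it follows that
$$\max_{k\le i\le l}B_i\le(1+C\sqrt\Delta)B_k,\qquad l-k+1\le9B_k/\Delta.$$
If $l<S$, then (5.2) also gives $B_{l+1}\le(1+C\sqrt\Delta)B_k$.

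Let $k_*$ be the number of $s\in[0,S]$ with $\Delta_s>\Delta_*$. Apply the preceding bounds with $\Delta=2^{-i}\Delta_*$, $i\ge0$. The product of the factors $1+C\sqrt\Delta$ converges, and $B_s\le B_0+Cs$ for $s\le S$. Hence
$$S+1-k_*\le C(B_0+k_*)/\Delta_S.\tag{5.3}$$

*Large gaps.* Let $1\le k<l<k_*$, $n=l-k$ and $\omega=\omega(k,l)$. We have $L(x^k,v)\ge h(v)\ge h_k+\Delta_*/2$. By (3.2), $f(x^k)\le h_k+C\sqrt\omega$. Thus $\int(g^k)^-dv\ge\Delta_*/2-C\sqrt\omega$, and so
$$\int(r^k)^+dv\ge c\Delta_*-C\sqrt\omega.$$
By (4.5),
$$|\ell^l-\ell^k-nr^k|\le C\sqrt{nV(k,l)}\le Cn\sqrt\omega.$$
Since $(\ell^l)^+\le e^{\ell^l}$ and $(\ell^k)^-\le E^k+1$, these estimates give
$$n\,(c\Delta_*-C\sqrt\omega)\le\int(\ell^l-\ell^k)^+dv\le CB_k\le C(B_0+k).$$

So there are constants $\omega_*>0$ and $C_2$ such that $\omega(k,l)\le\omega_*$ implies $B_0+l+1\le C_2(B_0+k)$. With $C_2\ge2$, this bound also holds whenever $l=k$. The partition of Section 4 splits $[1,k_*-1]$ into at most $2\lceil\Delta_0/\omega_*\rceil+1$ blocks of these two kinds. Therefore $k_*\le CB_0$. Together with (5.3) and $\Delta_S\le\Delta_0$, this proves (5.1). □

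**Remark 5.2.** Under the additional hypotheses of Proposition 3.4, the rate is $O(\log s/s)$. If $T$ has $m$ points and $u^0_i=1/m$, taking $v$ to be an optimal multiplier gives $O((1+\log m)/s)$. The proof makes no attempt at a good constant: the bound for $k_*$ is exponential in $\Delta_0/\omega_*$.

**Remark 5.3.** No scaling function improves on the order $1/s$ for the dual gap. Run the exact method with $f(x)=x^2/2$, $g(x,t)=x-1+t$, $T=[0,1]$ and $u^0$ Lebesgue measure. Then $|u^s|=x^s\to1$ and $\Delta_s\ge\int t\,du^s$. The logarithm of the density of $u^s$ is $O(s)$-Lipschitz, so for $s\ge2$ a fixed fraction of the mass lies in $[1/s,1]$. Hence $\Delta_s\ge c/s$.

## 6. Necessity of the conditions

As in other counterexamples in convex optimization, such as those of [4], we prescribe the iterates first and interpolate a convex function afterwards. Constants in this section depend on the construction.

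A *run* consists of bounded sequences of points $x^s$ and numbers $f^s$ ($s\ge1$), countably many affine functions $g_t$, and positive weights $u^s_t$ ($s\ge0$) of bounded total mass, such that
$$u^s_t=u^{s-1}_t\,\psi'(g_t(x^s)).$$
Its *supports* and *gaps* are
$$\Pi_s(x)=f^s+\sum_tu^s_t\big(g_t(x)-g_t(x^s)\big),\qquad D(j,s)=f^j-\Pi_s(x^j).$$
If $f\ge\Pi_s$ and $f(x^s)=f^s$ for all $s$, then the run is an exact NR sequence by Proposition 3.1.

Multiplying the weights and the $f^s$ by a positive number multiplies the gaps by that number. Runs in separate variables can be joined by adding their $f^s$, and then their gaps add.

**Lemma 6.1.** *There is a run in $\mathbb R$ with the single constraint function $g(x)=x$, with $x^s\to0$, and with $D(j,s)\ge c_0\min\{j,s\}^{-6}$ for $j\ne s$, where $c_0>0$.*

**Proof.** Take $x^s=-s^{-2}$ and $u^0=1$. The weights increase and are bounded, and $u^{s+1}-u^s\ge c(x^{s+1}-x^s)$. Let $f^s$ be the value at $x^s$ of a primitive of the piecewise linear function that equals $u^s$ at $x^s$. Then $D(j,s)\ge\frac c2(x^j-x^s)^2$. □

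**Lemma 6.2.** *Let $q(y_0)<0$. There are Lipschitz $1$-periodic functions $\zeta_1,\zeta_2$ with $|\zeta_\nu|\le2|y_0|$, and positive numbers $\eta,\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2=1$, such that*
$$\int_0^1r(\zeta_\nu)=0\quad(\nu=1,2),\qquad\alpha_1\zeta_1+\alpha_2\zeta_2\equiv-\eta.$$

**Proof.** Let $y$ be a periodic function equal to $y_0$ on a fraction $p$ of the period and to $-py_0/(1-p)$ elsewhere. Then $\int y=0$, and for small $p$
$$\int r(y)=\int q(y)=p\,q(y_0)+O(p^2)<0.$$
After mollification, $y$ is Lipschitz and still satisfies $|y|\le|y_0|$, $\int y=0$ and $\int r(y)<0$.

Choose $\beta_1\in(0,|y_0|]$ with $\int r(y-\beta_1)=0$. For $\epsilon\in(0,1)$ choose $\beta_2$ with $|\beta_2|\le\epsilon|y_0|$ and $\int r(\beta_2-\epsilon y)=0$. Then $\beta_2=\int q(\beta_2-\epsilon y)=O(\epsilon^2)$.

Put $\zeta_1=y-\beta_1$ and $\zeta_2=\beta_2-\epsilon y$. For small $\epsilon$, the function $\epsilon\zeta_1+\zeta_2=\beta_2-\epsilon\beta_1$ is a negative constant. □

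**Proposition 6.3.** *If (E) fails, then for every $\mu>0$ there are a problem in $\mathbb R^3$ with three linear constraints, satisfying (P1)–(P3), and a starting multiplier for which the exact NR method has $\lim h(u^s)<f^*$.*

**Proof.** Put $z^s_\nu=\zeta_\nu(s/N)+\eta/2$. For a large integer $N$, the sum of $r(z^s_\nu)$ over a period is negative. The run with points $z^s$, constraint functions $z_1,z_2$ and $f^s=0$ therefore has geometrically decreasing weights. Its gaps are $O(s^{-6})$, uniformly in $j$.

Scale it down and join it to the run of Lemma 6.1, so that all gaps are nonnegative. Let $Z$ be the closed convex hull of the resulting points, and put
$$f=\sup_s\Pi_s+\operatorname{dist}(\cdot,Z)^2.$$
The run is the NR sequence of this problem. On $Z$ we have $\alpha_1z_1+\alpha_2z_2=-\eta/2$. Hence every feasible $x$ satisfies $f(x)\ge L(x,u^s)\ge h_s+\eta^2/4$. □

For a uniformly convex objective, the gap $D(j,s)$ must stay away from zero whenever $x^j$ and $x^s$ are far apart. The next lemma achieves this for one coordinate, at the price of two new oscillating coordinates of small amplitude. Call a real sequence *slow* if $|\xi^{s+1}-\xi^s|=O((\log s)^{P_0}/s)$ for some $P_0\ge0$.

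**Lemma 6.4.** *Suppose that (E$_0$) fails. Let $\xi$ be slow and let $a\in(0,1)$. There is a run with points $(\lambda^s,z_1^s,z_2^s)\in[-a,a]^3$, with $f^s=\lambda^s$, and with constraint functions*
$$g_{k\nu}=\lambda+1/k+e_kz_\nu\qquad(k\ge k_0,\ \nu=1,2,\ e_k\in\{0,1\}),$$
*such that, for some $\eta,C>0$:*

1. *$\lambda^s\to0$, and $z_1,z_2$ are slow;*
2. *$D(j,s)\ge-Cs^{-6}$ for all $j,s$;*
3. *$D(j,s)\ge\eta-Cs^{-6}$ for all large $j,s$ with $\xi^j\le0$ and $\xi^s\ge1$.*

**Proof.** Decrease $a$ so that $r'\le-1/2$ on $[-2a,2a]$. Take $\zeta_\nu,\alpha_\nu,\eta$ from Lemma 6.2 with $|\zeta_\nu|\le a$. Fix an integer $P>P_0+1$ and put
$$s_k=2\lceil\exp(k^{1/P})\rceil,\qquad I_k=\{s_k+1,\dots,s_{k+1}\},\qquad d_k=\frac{s_{k+1}-s_k}{k(k+1)}\sim\frac{s_k\,k^{1/P-3}}P.$$
The oscillation of $\xi$ over any fixed number of consecutive $I_k$ is $O(k^{(P_0+1)/P-1})$, which tends to zero. We take $k_0\ge1/a$ large enough for all the estimates below.

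*The oscillation.* Let $\tau(s)=(\log s)^{4P}$. Let $W$ be the union of the intervals $[\tau(s_k),\tau(s_{k+1})]$ over those $k>k_0$ for which $\xi\le0$ somewhere on $I_k$. Define
$$\chi^s=\big(1-\operatorname{dist}(\tau(s),W)\big)^+,\qquad z^s_\nu=\chi^s\zeta_\nu(\tau(s)),$$
with $\chi=0$ if $W$ is empty. These sequences are slow. We claim that, for every interval $J\subset I_k$ with $k\ge k_0$,
$$\Big|\sum_{s\in J}r(z^s_\nu)\Big|\le d_k/100.\tag{6.1}$$

On $I_k$, the function $1/\tau'$ is monotone and of order $d_k/k$, and the increase of $\tau$ is of order $k^3$. Either $\chi$ vanishes on $I_k$ except at $O(d_k/k)$ indices, or $\chi=1$ on $I_k$. In the first case (6.1) is clear. In the second, the sum differs from the corresponding integral by $O(k^3)$. The integral is $O(d_k/k)$ by the second mean value theorem, because $r\circ\zeta_\nu$ has a bounded primitive. This proves (6.1).

Put $e_k=1$ if $\xi^{s_k}\ge1/2$, and $e_k=0$ otherwise. If $e_k=1$, then $\xi>0$ on $I_{k-2}\cup\dots\cup I_{k+1}$. Therefore
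$$e_k\chi^s=0\quad\text{for }s\in I_{k-1}\cup I_k.\tag{6.2}$$

*The transfer of mass.* For each $k\ge k_0$, we choose $\lambda^s\in[-\frac1k,-\frac1{k+1}]$ for $s\in I_k$, and $p^s_k\in(0,1)$ for $s_k\le s\le s_{k+1}$, such that
$$p^s_k=p^{s-1}_k\,\psi'(\lambda^s+\tfrac1k),\qquad1-p^s_k=(1-p^{s-1}_k)\,\psi'(\lambda^s+\tfrac1{k+1}).$$
To do so, start from the value $1/2$ at $s=(s_k+s_{k+1})/2$ and proceed in both directions. At each step, the intermediate value theorem gives a $\lambda^s$ for which the two new numbers add up to one.

The quantity $\log((1-p^s_k)/p^s_k)$ increases by at least $1/(2k(k+1))$ per step. Hence
$$p_k^{s_{k+1}}\le e^{-d_k/4},\qquad1-p_k^{s_k}\le e^{-d_k/4}.\tag{6.3}$$
For $s\le s_{k_0}$ put $\lambda^s=-1/k_0$. Define the weights by $u^{s_k}_{k\nu}=\alpha_\nu$ and by the update rule, applied forward and backward in time.

*Size of the weights.* For $s\in I_l$, (6.2) and (6.3) give
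$$u^s_{l\nu}=\alpha_\nu p^s_l+O(e^{-d_l/4}),\qquad u^s_{l+1,\nu}=\alpha_\nu(1-p^s_l)+O(e^{-d_l/4}).\tag{6.4}$$
For the other constraints, evaluated along the run on $I_l$, we have
$$r(g_{k\nu})\le r(e_kz^s_\nu)-\frac1{2l(l+1)}\quad(k<l),$$
$$r(g_{k\nu})\ge r(e_kz^s_\nu)+\frac1{2(l+1)(l+2)}\quad(k>l+1).$$

Combine these with (6.1)–(6.3). Over the whole of $I_l$, $\log u_{k\nu}$ falls by at least $d_l/5$ if $k\le l$, and rises by at least $d_l/5$ if $k>l$. Over a subinterval, it moves by at most $d_l/100$ in the opposite direction. Also $d_l\le2d_i$ for all $i\ge l-1$. Thus, for $s\in I_l$,
$$u^s_{k\nu}\le e^{-d_{l-1}/10}\quad(k<l),\qquad u^s_{k\nu}\le e^{-d_{k-1}/10}\quad(k>l+1).$$
Since $d_k\ge\sqrt{s_k}$, these weights have sum $O(s^{-6})$. The masses at the finitely many times $s\le s_{k_0}$ are finite too, because the update factors are bounded above and away from zero.

*The gaps.* For $s\in I_l$ put $\pi^s=e_lp^s_l+e_{l+1}(1-p^s_l)$. By (6.4) and the last estimate,
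$$\sum_{k,\nu}u^s_{k\nu}=1+O(s^{-6}),\qquad\sum_ke_ku^s_{k\nu}=\alpha_\nu\pi^s+O(s^{-6}).$$
We have $\alpha_1z_1^j+\alpha_2z_2^j=-\eta\chi^j$, and $\pi^s\chi^s=0$ by (6.2). Therefore
$$D(j,s)=\eta\,\chi^j\pi^s+O(s^{-6}),$$
uniformly in $j$. This proves the second assertion, after enlarging $C$ to cover $s\le s_{k_0}$. For large $j$ and $s$, $\xi^j\le0$ implies $\chi^j=1$, and $\xi^s\ge1$ implies $\pi^s=1$. This proves the third. □

**Theorem 6.5.** *If (E$_0$) fails, then for every $\mu>0$ there is a problem in $\ell^2$ satisfying (P1)–(P3), with affine constraints and a finite uniformly convex objective, with the following property. For some $u^0$ of full support, the exact NR sequence $\{x^s\}$ does not converge and $\lim h(u^s)<f^*$.*

**Proof.** Start with the run of Lemma 6.1 and an additional coordinate carrying the slow sequence $\sin\log s$. At step $i=1,2,\dots$, apply Lemma 6.4 in three new coordinates, with $a=2^{-i}$ and
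$$\xi^s=(z^s-\rho)/(\rho'-\rho).$$
Here $\rho\ne\rho'$ are rational, and $z$ is either $\sin\log s$ or one of the sequences $z_\nu$ constructed earlier. Each step creates countably many new triples $(z,\rho,\rho')$, so we can arrange that every triple is eventually treated.

Scale the $i$th run by a factor $\kappa_i\in(0,1)$, chosen so that the total mass stays bounded and $\sum_i\kappa_iC_i\le c_0/2$. Join all the runs. The points $x^s$ lie in a compact subset of $\ell^2$, and
$$D(j,s)\ge\tfrac12c_0\min\{j,s\}^{-6}\qquad(j\ne s).\tag{6.5}$$
Moreover, $D(j,s)\ge\kappa_i\eta_i$ whenever the third assertion of Lemma 6.4 applies at step $i$.

We claim that
$$b_0(y):=\inf\{D(j,s):\|x^j-x^s\|\ge y\}>0\qquad(y>0).$$
Otherwise $D(j_n,s_n)\to0$ along pairs for which $x^{j_n}$ and $x^{s_n}$ have different limits. By (6.5), both indices tend to infinity. The limits must differ in one of the slow coordinates $z$, since all the other coordinates converge. Choose distinct rationals $\rho,\rho'$ strictly between the two limiting values of $z$, with $\rho$ nearer to $\lim z^{j_n}$. At the step treating $(z,\rho,\rho')$, we have $\xi^{j_n}\le0$ and $\xi^{s_n}\ge1$ for large $n$. This is a contradiction.

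Add one more coordinate, equal to zero along the run, and add it to every constraint function. The gaps do not change, and the corresponding unit vector is a Slater point. Let $T$ be the weak closure in $\ell^2\times\mathbb R$ of the coefficient vectors of the constraints. This bounded set is compact and metrizable in the weak topology. Conditions (P2) and (P3) hold, and the weights $u^0_t$ define a measure with support $T$.

With $R=\operatorname{diam}\{x^s\}$, put
$$b(y)=(1+R)^{-2}\int_0^y(y-w)\min\{1,b_0(w)\}\,dw,$$
$$f(x)=\sup_s\big\{\Pi_s(x)+b(\|x-x^s\|)\big\}.$$
The function $b$ is increasing, strictly convex and superlinear, and $b\le b_0$ on $(0,R]$. Hence $f$ is finite, satisfies (P1), and has $f(x^s)=f^s$.

The function $b(\|\cdot\|)$ is strictly convex on the plane, and so uniformly convex on discs. Any two points of $\ell^2$ lie in a two-dimensional subspace, so it is uniformly convex on balls of $\ell^2$. On each ball, the functions in the supremum thus have a common modulus, which $f$ inherits.

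The run is therefore the NR sequence of a problem with uniformly convex objective. It does not converge, because of the coordinate $\sin\log s$. By (3.4), $\Delta_s$ does not tend to zero. □

Theorems 3.5, 4.5 and 6.5 and Proposition 6.3 prove the classification stated in the introduction.

**Remark 6.6.** In this example the multipliers have no weak* limit. Indeed,
$$D(j,s)+D(s,j)=\int(g^j-g^s)(du^j-du^s),$$
and $\{g^s\}$ is relatively compact in $C(T)$. Weak* convergence would force the gaps to zero as $j,s\to\infty$, and $\{x^s\}$ would converge.

## 7. Examples

### 7.1. Exponential and exponential penalty-modified barrier functions

The function $1-e^{-y}$ and the two exponential penalty-modified barrier functions of [14, Section 6] have logarithmically convex derivatives. They satisfy (E), so all three lines of the classification apply.

### 7.2. The quadratic-logarithmic function

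Let $\psi(y)=\log(1+y)$ for $y\ge-1/2$, and $\psi(y)=-2y^2+\frac12-\log2$ otherwise [3,14]. Condition (E$_0$) holds because $1+y\le e^y$. Condition (E) fails because $\psi'$ grows only linearly at $-\infty$. The method therefore converges for all uniformly convex objectives, but not for all convex ones.

### 7.3. The log-sigmoid function

For $\psi'(y)=2/(1+e^y)$ [12], the function $\log\psi'$ is strictly concave, so (E$_0$) fails. The method converges for all strongly convex objectives, but not for all uniformly convex ones.

More generally, let $\psi$ be $C^3$ near zero. Then (E$_0$) holds if $\psi'''(0)>\psi''(0)^2$ and fails if $\psi'''(0)<\psi''(0)^2$.

### 7.4. A control problem with state constraints

Let $\Omega$ be a smooth bounded domain of dimension at most three. Let $S$ be the solution operator of the Poisson equation with zero boundary values, which maps $L^2(\Omega)$ boundedly into $C^{0,1/2}(\bar\Omega)$. For $y_d\in L^2(\Omega)$ and $\sigma>0$, consider
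$$\min\Big\{\tfrac12\|Sx-y_d\|^2+\tfrac\sigma2\|x\|^2:\ Sx\le1\text{ on }\bar\Omega\Big\}.$$
Take $u^0$ to be Lebesgue measure. Theorem 5.1 and Proposition 3.4 give $\|x^s-x^*\|^2=O(\log s/s)$ for every scaling function and every fixed $\mu$. No regularity of the optimal multiplier is needed.

## 8. Concluding remarks

The role of inequality (1.1) depends on the curvature of the objective. It is needed everywhere for general convex programs, only near the origin under uniform convexity, and nowhere under strong convexity.

Three questions remain. The objective in Theorem 6.5 is not constructed to be smooth and has infinitely many variables; we do not know whether (E$_0$) is necessary for strictly convex semi-infinite programs in $\mathbb R^n$. We have not determined which moduli of convexity, beyond the quadratic one, make every scaling function converge. Finally, pure barrier functions such as $\log(1+y)$ are not covered. For them the dual step can create a singular measure, as in entropy problems of Burg type [5], and the update (2.2) must be modified.
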